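# Robustly Winnable Knockout Tournaments Can Be Fixed in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is NP-complete to decide whether some draw lets a given player win a balanced knockout tournament, and this is often read as protection against a dishonest organizer. We show that the hardness depends on the winning draws being fragile. Take $N=2^n$ players with deterministic predicted outcomes, and let every pairwise winning probability be wrong by up to $\varepsilon$. No draw then guarantees a player more than $(1-\varepsilon)^n$. We prove that if some draw guarantees at least $\rho(1-\varepsilon)^n$, then a draw that the player wins under the predicted outcomes can be found in time
$$\exp\exp\operatorname{poly}\big(1/\varepsilon,\ \log(1/\rho),\ \log\log N\big).$$
For constant $\varepsilon$ and $\rho$ this is $2^{N^{o(1)}}$, whereas the unrestricted problem has no $2^{o(N)}$ algorithm under the Exponential Time Hypothesis. The draw that we find need not itself be robust. For polynomially small $\varepsilon$ the problem remains NP-hard.

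## 1 Introduction

*Fixing a tournament.* In a balanced knockout tournament, $N=2^n$ players are placed on the leaves of a complete binary tree, and the winner of each match moves up. The placement is the *draw*. The tournament fixing problem (TFP) gives the outcome of every possible match and asks for a draw won by a distinguished player $i^*$ [14].

*Previous results.* TFP is NP-complete [1]. The best published general algorithms take time $2^N N^{O(1)}$ [9, 6], and the Exponential Time Hypothesis (ETH) [7] excludes time $2^{o(N)}$ (see [11]). Faster algorithms are known when a structural parameter is small, or when $i^*$ is visibly strong.

*Robustness.* Chatterjee, Ibsen-Jensen and Tkadlec [4] observed that predicted outcomes contain errors. They measure a draw by its *$\varepsilon$-guarantee*, the least winning probability of $i^*$ when each pairwise probability may be off by $\varepsilon$. They compute the loss to first order in $\varepsilon$, and leave open the regime in which $\varepsilon$ is not small.

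They also show that fixing with a bound on the first-order loss is NP-complete. The bound in their reduction is met by every winning draw, however fragile. This leaves the question that matters for manipulation. An organizer who distrusts the predictions has no use for an instance whose winning draws are all fragile. Is fixing still hard when a robust winning draw exists?

*Our results.* Throughout, the predicted outcomes are deterministic. Even a player who beats everyone has $\varepsilon$-guarantee only $(1-\varepsilon)^n$, so we measure guarantees against this value.

1. *Algorithm.* If some draw has $\varepsilon$-guarantee at least $\rho(1-\varepsilon)^n$, we find a winning draw in time $2^{2^{O(k^{100})}}$, where $k=1/\varepsilon+\log(1/\rho)+\log n$ (Theorem 2). The algorithm is not given the robust draw, $\varepsilon$ or $\rho$.
2. *Structure.* Under the same hypothesis, $i^*$ has a winning draw that is described by the positions of $2^{O(k^{100})}$ players. All other players can be placed by one bipartite matching (Theorem 3 and Section 4.6).
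3. *Consequences.* For $\varepsilon\ge n^{-1/101}$ and $\rho\ge 2^{-n^{1/101}}$, robustly winnable instances can be told from unwinnable ones in time $2^{N^{o(1)}}$. That task is therefore not NP-hard unless ETH fails. For $\varepsilon=N^{-\gamma}$ with fixed $\gamma\in(0,1]$ it is NP-hard, even with $\rho=0.99$.

*Significance and limits.* Under ETH, every reduction that proves TFP hard must produce instances whose winning draws are all fragile. Our result is asymptotic, and the exponent 100 is not optimized. It gives no polynomial-time algorithm, and it does not find a robust draw.

### 1.1 Related Work

The closest work is [4], whose model we use. TFP is fixed-parameter tractable in the feedback arc set number [12], the feedback vertex set number [15], and the in-degree or out-degree of $i^*$ [11]. Sufficient conditions for winning appear in [13, 9, 8]. Blažej et al. [3] treat instances with few uncertain matches and few feedback arcs. Efremenko, Molter and Zehavi [5] make tournaments robust by enlarging the tree. We know of no earlier algorithm for TFP that exploits the existence of a robust draw.

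Several ideas are borrowed. Asking whether stable instances are easy follows Bilu and Linial [2]. Our plans are truncations of the binomial arborescences of Vassilevska Williams [13]. Guessing a small template and completing it follows Ramanujan and Szeider [12]. Lemma 5 uses ball growing as in Leighton and Rao [10].

## 2 Preliminaries

### 2.1 Definitions

Logarithms are binary. The notation $\operatorname{wp}_\varepsilon$ is that of [4].

**Definition 1 (Draws).** Let $V$ be a set of $N=2^n$ players with a deterministic comparison matrix $P$. If $P_{xy}=1$ we write $x\to y$, and say that $x$ *beats* $y$ and that $y$ is a *victim* of $x$. A draw $\sigma$ is a complete binary tree with leaf set $V$. We identify a node with the set of players below it, so a node of height $h$ has $2^h$ players. Its *exact winner* is the player who wins it when all matches follow $P$.

**Definition 2 (Perturbations).** An *$\varepsilon$-perturbation* gives each pair of players an upset probability in $[0,\varepsilon]$. Matches are independent, and $W_u$ denotes the random winner of the node $u$. The guarantee $\operatorname{wp}_\varepsilon(i^*,P,\sigma)$ is the least probability that $i^*$ wins $\sigma$, over all $\varepsilon$-perturbations.

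Two players can meet at only one node of $\sigma$, so a perturbation may be specified node by node.

**Definition 3 (Robust sets).** A set $A\subseteq V$ is *$k$-robust* for $\sigma$ if, under every $(1/k)$-perturbation, the winner of $\sigma$ lies in $A$ with probability at least $2^{-k}$.

**Definition 4 (Plans and bundles).** A *plan* of height $h$ has a player $x$ as its *head*, and $x$ has *slots* $0,\dots,h-1$. Slot $j$ is either *open* or holds a plan of height $j$ whose head is beaten by $x$. All heads occurring in a plan are distinct, and they are its *keys*. The *volume* of the plan is $2^h$. The *room* of a key is the sum of $2^j$ over its open slots $j$.

A *bundle* is a plan together with further distinct players, each *assigned* to a key that beats it, so that no key receives more than its room. It is *complete* if every room is full.

A complete bundle of height $h$ contains $2^h$ players and yields a draw of them that its head wins. Slot $j$ supplies the opponent in round $j+1$, and the players in an open slot may be arranged arbitrarily. Conversely, the exact play of any draw is a plan without open slots.

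### 2.2 Previous Results

**Problem 1 (TFP).** Given a deterministic $P$ and a player $i^*$, is $i^*$ the exact winner of some draw?

**Theorem 1** ([1, 9]). TFP is NP-complete and can be solved in time $2^N N^{O(1)}$.

## 3 Robust Winners: Examples and Questions

### 3.1 Examples

Robustness does not force the degrees of $i^*$ or the feedback numbers to be small.

**Example 1.** Let a set $B$ of $N/8$ players beat $i^*$. Let all other players lose to $i^*$ and beat $B$, with the remaining outcomes arbitrary. Put one member of $B$ into each node of height 2 in the half that does not contain $i^*$.

Let $b_h$ be the largest probability that a member of $B$ wins a node of height $h$. For $\varepsilon\le1/4$ we have $b_2\le\varepsilon^2$ and $b_{h+1}\le b_h^2+2\varepsilon b_h\le b_h$. So the guarantee is at least $(1-\varepsilon^2)(1-\varepsilon)^n$.

Robustness against very small errors, on the other hand, can be obtained by padding.

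**Proposition 1.** Fix $\gamma\in(0,1]$ and let $\varepsilon=N^{-\gamma}$. It is NP-hard to distinguish instances in which some draw has $\operatorname{wp}_\varepsilon\ge0.99$ from instances in which $i^*$ wins no draw.

*Proof.* Take a TFP instance on $N_0=2^{n_0}$ players. For $j=n_0,\dots,n-1$ add a block $B_j$ of $2^j$ players, with a member $c_j$ who beats the rest of $B_j$. Let $B_j$ beat all earlier players, except that $i^*\to c_j$.

Suppose that the half of a draw not containing $c_{n-1}$ meets $B_{n-1}$. Then it is won by a member of $B_{n-1}\setminus\{c_{n-1}\}$, and $i^*$ does not win the draw. So $B_{n-1}$ is one half of every winning draw. By induction, $i^*$ wins the original instance.

Conversely, extend a winning draw of the original instance by the blocks. Then $i^*$ wins unless there is an upset in one of the original matches or in a match of some $c_j$. This has probability at most $\varepsilon(N_0+n^2)$, which is below $0.01$ for large $N\ge N_0^{2/\gamma}$. ∎

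### 3.2 Computational Questions

If every match that $i^*$ should win is upset with probability $\varepsilon$, and there are no other upsets, then $i^*$ wins with probability at most $(1-\varepsilon)^n$. This suggests the following normalization.

**Problem 2 (Gap-TFP$(\varepsilon,\rho)$).** Given a deterministic $P$ and a player $i^*$, distinguish between the following cases:

- some draw $\sigma$ has $\operatorname{wp}_\varepsilon(i^*,P,\sigma)\ge\rho(1-\varepsilon)^n$;
- $i^*$ is the exact winner of no draw.

## 4 Algorithms

This section proves the following two theorems.

**Theorem 2.** There is a deterministic algorithm that takes a deterministic $P$ and a player $i^*$, and has the following property. Suppose that $\operatorname{wp}_\varepsilon(i^*,P,\sigma)\ge\rho(1-\varepsilon)^n$ for some draw $\sigma$ and some $\varepsilon,\rho\in(0,1)$. Then the algorithm outputs a draw with exact winner $i^*$ in time $2^{2^{O(k^{100})}}$, where $k=1/\varepsilon+\log(1/\rho)+\log n$.

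**Theorem 3.** There is a constant $k_0$ with the following property. Let $k\ge k_0$ be an integer, let $n\le2^k$, and let $A$ be $k$-robust for a draw $\sigma$. Then some member of $A$ is the head of a complete bundle of height $n$ with at most $2^{k^{100}}$ keys.

Sections 4.1–4.5 prove Theorem 3. We isolate a small set $S$ of top players, the best of whom reach everybody outside $S$ in two steps and in many ways. We then eliminate $S$ inside a small part of the draw. Finally we find a member of $A$ who can hand the rest of the draw over to top players. Robustness always enters in the same way: we exhibit a perturbation under which the winner has some useful property with probability above $1-2^{-k}$, and conclude that a member of $A$ has it.

The exact winner of $\sigma$ lies in $A$, so Theorem 3 is trivial if $n<k^{100}$. Assume $k^{100}\le n\le2^k$. All numerical inequalities below hold once $k_0$ is large. Put
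$$\beta=2^{-5k},\quad \kappa=k^{36},\quad Q=2^{k^{38}},\quad H_0=k^{40},\quad \mu=k^{41},\quad t=k^{90},\quad M=2^{k^{91}}.$$

A node of $\sigma$ is *exact* if it has no upsets, and *noisy* if every match there is upset with probability $1/k$. We use two facts repeatedly.

- **(F1)** A player who must pass $H$ noisy nodes does so with probability at most $e^{-H/k}$. If these are all the nodes it must pass, the probability is at least $k^{-H}$.
- **(F2)** In any nonempty set of players, someone beats at least half of the others. For an integer $D\ge1$, fewer than $2D$ of them beat fewer than $D$ members of the set.

### 4.1 Building Plans

Two disjoint bundles of equal height can be *merged*: the one with the losing head goes into a new top slot of the other head. A bundle can be *raised* by giving its head a new open top slot.

**Lemma 1.**

(a) Disjoint bundles can be merged into bundles of pairwise distinct heights.

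(b) A nonempty family of disjoint bundles of total volume at most $2^h$ can be merged and raised into one bundle of height $h$.

(c) Every set of players can be partitioned into at most $4n$ complete bundles with one key each.

In (a) and (b) the keys are unchanged, and every new head is an old head.

*Proof.* For (a), merge while two heights are equal. For (b), first apply (a). If several bundles remain, all their heights are below $h$. Repeatedly raise the lowest bundle to the height of the next and merge the two. The result has height at most $h$ and can be raised to $h$.

For (c), by (F2) a nonempty set $U$ contains a complete one-key bundle of volume greater than $|U|/4$. Remove it and repeat. ∎

**Lemma 2.** Consider a rooted forest of players, of depth less than $n$, in which parents beat their children. Let $B$ be a nonempty set of its vertices with $\sum_{b\in B}2^{\operatorname{depth}(b)}\le2^h\le N$. Then $B$ is contained in a bundle of height $h$ that uses only vertices of the forest, has a root as its head, and has at most $6n^2$ keys.

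*Proof.* Work upward from the deepest layer, keeping bundles whose heads lie in the current layer. Split the members of $B$ in this layer that are not yet heads by Lemma 1(c). Then apply Lemma 1(a), which leaves at most $n+1$ bundles.

Put each bundle into the slot of matching height of its head's parent. Leave the parent's other slots below the highest used one open. This at most doubles the total volume. At depth 0 the total volume is therefore at most $2^h$, and we apply Lemma 1(b). Each layer contributes at most $5n+1$ keys. ∎

### 4.2 Pushing Players to the Final

Suppose that every player has a *level* in $\{0,1,2,\dots,\infty\}$. An arc $y\to x$ is a *leak* if $\operatorname{lev}(y)>\operatorname{lev}(x)+1$. A node is *biased* if it tosses a coin that fires with probability $1/k$. If the coin fires and the two levels differ, the player of smaller level wins. Otherwise the match follows $P$.

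Without leaks, the level of the surviving player rises by at most one per round. The next lemma shows that with bias it rises much more slowly.

**Lemma 3.** Let the first $T$ proper ancestors of a node $u$ be biased. Condition on the winner $x_0$ of $u$ and on the winners $x_1,\dots,x_T$ of the successive siblings along this path. Suppose that no arc $x_j\to x_{j'}$ with $j>j'$ is a leak. Then, with probability at least $1-\beta$, the winner of the last of these ancestors has level at most $\operatorname{lev}(x_0)+T/16+k^{34}$.

*Proof.* Let $i=\operatorname{lev}(x_0)<\infty$ and $\ell=\lceil T/16\rceil+k^{34}$. The survivor's level rises only in steps of one. So to reach $i+\ell$, for each $a\in\{i+1,\dots,i+\ell\}$ some opponent of level $a$ must play at a node whose coin does not fire.

At least $\ell/2$ of these values $a$ are the level of at most 32 opponents. For each such $a$, all the corresponding coins fire with probability at least $k^{-32}$, independently for different $a$. So level $i+\ell$ is reached with probability at most $(1-k^{-32})^{\ell/2}\le\beta$. ∎

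When many players have level 0, the bound can be made to depend on their density instead of the height of the tree.

Fix a *base* perturbation and $a$ nodes of a common height $H$, called *sources*. Their total volume is $v=a2^H$. A proper ancestor of a source is an *upper* node, and a child of an upper node is a *branch*. A *variant* is a $(1/k)$-perturbation that agrees with the base outside the upper nodes.

**Lemma 4.** Suppose that the base is noisy at all upper nodes, and that the following hold for some $\theta\in(0,1]$.

- **(C1)** In every variant and for all disjoint branches $u,u'$, the probability that $W_{u'}\to W_u$ is a leak is at most $\beta$.
- **(C2)** Every source $u$ has a distribution $\nu$ on its players of level 0 with $\Pr[W_u=x]\ge\theta\nu(x)$ for all $x$. For an independent $Y\sim\nu$, in every variant and for every branch $u'$ disjoint from $u$, the probability that $W_{u'}\to Y$ is a leak is at most $2\beta$.
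- **(C3)** $a\ge2k/\theta$ and $2^H/\theta\le N^{1/20}$.

Then in some variant the winner of $\sigma$ has level at most $\frac14\log(N/v)+k^{35}$ with probability greater than $1-2^{-k}$.

*Proof.* Call a branch *$(i,\theta')$-ready* if it satisfies (C2) in the base, with levels at most $i$, with $\theta'$ for $\theta$, and with $20\beta$ for $2\beta$. Sources are $(0,\theta)$-ready.

Call a branch *$i$-heavy* if, in the base, its winner has level at most $i$ with probability at least $1/20$. Conditioning on this event and using (C1) shows that an $i$-heavy branch is $(i,1/20)$-ready.

*Step 1: from ready branches to the root.* Suppose that we have $r=\lceil2k/\theta'\rceil$ disjoint $(i,\theta')$-ready branches, each within distance $T$ of the root. Make all their proper ancestors biased.

For each of these branches choose an event of probability $\theta'$, conditioned on which its winner has law $\nu$. The event depends only on the matches inside the branch and on extra independent randomness. These $r$ events are independent, so they all fail with probability at most $e^{-2k}$.

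Given any one of them, the hypothesis of Lemma 3 on the path from that branch to the root fails with probability at most $20n^2\beta$. Hence the winner of $\sigma$ has level at most $i+T/16+k^{34}$, except with probability
$$e^{-2k}+r\theta'(20n^2+1)\beta<2^{-k}.$$

If $v<N^{3/4}$, apply this to the sources with $T=n$. Since $n/16\le\frac14\log(N/v)$, we are done. From now on let $v\ge N^{3/4}$.

*Step 2: splitting the sources.* Consider the maximal nodes that contain at most $a/(80k)$ sources. Their parents contain more than that, so there are at most $160kn$ such nodes. Those with fewer than $a/(320kn)$ sources hold fewer than $a/2$ in total. So there are $40k$ disjoint nodes with at least $a/(320kn)$ sources each.

Fix one of them, $u^*$. We show that it contains a $(k^2,1/20)$-ready branch within distance $2\log(N/v)+6k^3$ of the root. Step 1 then completes the proof.

*Step 3: climbing inside $u^*$.* At stage $i$ we have $a_i$ branches in $u^*$, all $(i,\theta_i)$-ready and of a common height $h$, at distance $\Delta$ below $u^*$. We start from the sources, with $\theta_0=\theta$. At later stages $\theta_i=1/20$. We continue as long as
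$$\Delta\ge k\qquad\text{and}\qquad a_i\ge(4/\theta_i)\,2^{\Delta/2}.\tag{1}$$
By (C3) and $v\ge N^{3/4}$, condition (1) holds at stage 0.

Take one of the current branches, with its distribution $\nu$, and consider the $\Delta$ siblings on its path to $u^*$. By Markov's inequality, for a set of players $x$ of $\nu$-measure at least $1/2$, the leak probabilities from these siblings to $x$ sum to at most $40n\beta\le1/40$.

In the base, such an $x$ passes any sibling with probability at least $1/k$. It passes a sibling that is not $(i+1)$-heavy with probability at least $(1-\frac1k)(1-\frac1{20}-\frac1{40})\ge2^{-1/4}$. So if at most $\Delta/(4\log k)$ of the siblings are $(i+1)$-heavy, the winner of $u^*$ comes from our branch with probability at least $(\theta_i/2)2^{-\Delta/2}$.

These events are disjoint for different branches. By (1), at least half of the current branches therefore see more than $\Delta/(4\log k)$ heavy siblings. Each of them sees one of height at least $h+\Delta/(4\log k)-1\ge h+\Delta/k$.

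Choose the most frequent such height, and take the corresponding heavy siblings as the branches of stage $i+1$. A sibling serves branches of total volume at most its own. So the total volume falls by a factor of at most $2n$, while $\Delta$ is multiplied by at most $1-1/k$.

The process stops at some stage $i$ with $1\le i\le k^2$. At that stage $a_i2^h\ge v2^{-2k^3}$, and the failure of (1) gives $a_i\le2^{\Delta/2+k}$. As $\Delta\le n-h$, these inequalities imply $n-h\le2\log(N/v)+6k^3$. ∎

### 4.3 The Top Players

Call a player *big* if it beats at least $N/8$ players. Put $m=N2^{-\kappa}$ and $g=m2^{-k-2}$. Say that $z$ *reaches* $u$ if there are at least $g$ big players $y$ with $z\to y\to u$.

**Lemma 5.** There are sets $Z\subseteq Z'\subseteq S$ of big players with $|Z|\ge m/2$ and $|S|\le6m$, such that every member of $Z$ reaches every player outside $Z'$, and every member of $Z'$ reaches every player outside $S$.

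*Proof.* Let $O(x)$ be the set of big victims of $x$, and rank all players by decreasing $|O(x)|$. By (F2), more than $3N/4$ players are big, and more than $N/4$ of these have $|O(x)|\ge N/4$.

The function $\delta(x,u)=|O(x)\setminus O(u)|$ satisfies the triangle inequality. If $\delta(x,u)>g$, then $x$ reaches $u$. Let $B_r(x)=\{u:\delta(x,u)\le r\}$.

Let $x$ have rank at most $m$, let $r\le m$, and write $B=B_r(x)$. Every $u\in B$ has $|O(u)|\ge N/4-m$, so it is big. We bound $|B|$ in three parts.

- Each member of $B\cap O(x)$ is beaten by at most $r$ members of $O(x)$. So there are at most $2r+1$ of them.
- A member of $B\setminus O(x)$ with more than $r$ victims in $B\setminus O(x)$ has $|O(u)|>|O(x)|$. So there are fewer than $m$ of them.
- By (F2), $B\setminus O(x)$ has at most $2r+1$ other members.

Hence $|B|\le5m+1$.

Start with $Z=S=\emptyset$. While $|S|<m$, let $x$ be the best-ranked player outside $S$. There is a $j\in\{0,\dots,n\}$ with
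$$|B_{2g(j+1)}(x)\setminus S|\le2\,|B_{2gj}(x)\setminus S|,$$
since otherwise these sets would outgrow $V$. Add $B_{2gj}(x)\setminus S$ to $Z$, and add $B_{2g(j+1)}(x)$ to $S$. Note that $2g(n+1)\le m$.

At the end, $m\le|S|\le6m$ and $|Z|\ge|S|/2$. Also $B_{2g}(z)\subseteq S$ for all $z\in Z$. So $Z'=\bigcup_{z\in Z}B_g(z)$ has the required properties. ∎

### 4.4 Eliminating the Top Players

A node of $\sigma$ is *weak* if its height is at most $t$ and its exact winner is not in $S$. A maximal weak node is a *cell*. A member of $S$ is *short* if it lies in a weak node, and *long* otherwise. We now define, for suitable $b\in S$, a player $p(b)$ who beats $b$ and a weak node $F(b)$.

*Short players.* Let $e$ be the lowest weak node containing $b$. Its exact winner comes from the child that does not contain $b$, and this child is $F(b)$. Let $p(b)$ be the player who eliminates $b$ in exact play. The sequence $b,p(b),p(p(b)),\dots$ arrives at the winner of $F(b)$ within $t$ steps. Its earlier terms are short and have the same lowest weak node $e$.

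*Long players.* Consider all walks $w\to x_1\to\dots\to x_\ell=b$ in which $w$ is the exact winner of a cell, of height $f$ say, and all $x_i$ are long. Let $\operatorname{cap}(b)$ be the maximum of $f-\ell$ over these walks, or $-\infty$ if there is none.

If $\operatorname{cap}(b)\ge0$, let $p(b)$ precede $b$ on an optimal walk. If $p(b)$ is long, then $\operatorname{cap}(p(b))=\operatorname{cap}(b)+1$. So iterating $p$ leads through long players to the winner of a cell $F(b)$. If this cell has height $f$, it takes exactly $f-\operatorname{cap}(b)\le t$ steps.

Our final draw will keep a few weak nodes intact. Given a family $\mathcal F$ of weak nodes, call its maximal members *frozen*, and call their exact winners *captains*. We use the following notation.

- $L$ is the set of members of $S$ outside the frozen nodes. It contains all long players.
- $C$ consists of the captains and all players outside $S$ and outside the frozen nodes. It contains the exact winner of every cell.
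- $G$ is the set of members of $C$ that beat at least $2^{3k}$ members of $L$.
- An *exit* is a member of $L$ that lies in $A$ or is beaten by a member of $G$. For $b\in L$, $\operatorname{dist}(b)$ is the length of a shortest directed path in $L$ from an exit to $b$.
- A player $b\in L$ is *exposed* if at least $Q$ members of $C$ beat it. It is *stuck* if it is not exposed and $\operatorname{dist}(b)>n/2$.

Enlarging $\mathcal F$ shrinks $L$, $C$, $G$ and the set of exits. So a stuck player remains stuck for as long as it remains in $L$. The next two lemmas hold for every $\mathcal F$.

**Lemma 6.** Let $U\subseteq L$ contain no exposed player. Suppose that either

(a) $|U|\ge M$, or

(b) $|U|\ge2^\mu$ and no captain beats a member of $U$.

Then some $b\in U$ has $\operatorname{dist}(b)\le\frac14\log(N/|U|)+k^{35}$.

*Proof.* Let $d$ be the integer part of this bound, and suppose that no member of $U$ has $\operatorname{dist}\le d$. The level of $x\in L$ is the length of a shortest path in $L$ from $x$ to $U$, truncated at $d+2$. All other players have level $d+2$.

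The base is exact inside frozen nodes and noisy elsewhere. Take $H=2t$ in case (a) and $H=H_0$ in case (b). The sources are the nodes of height $H$ that meet $U$, and $\nu$ is concentrated on one member of $U$ in each. Then $v\ge|U|$. With $\theta=k^{-H}$, condition (C3) holds, and (F1) gives the first part of (C2).

An upper node meets $L$, so it does not lie inside a frozen node. Hence the winner of every branch is in $L\cup C$. If $y\to x$ is a leak between such players, then $x\in L$ has level at most $d$ and $y\in C$. Moreover $y\notin G$, because $x$ is not an exit. By (F1), the probability in (C1) is at most $2^{3k}e^{-H_0/k}\le\beta$.

For (C2), fewer than $Q$ members of $C$ beat the chosen member of $U$. Each of them wins a given branch with probability at most $e^{-H_0/k}$. Indeed, in case (a) even a captain must pass $t$ noisy nodes, and in case (b) none of them is a captain. Finally, $Qe^{-H_0/k}\le\beta$.

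By Lemma 4 and robustness, some member of $A$ has level at most $d$. It is an exit, which is a contradiction. ∎

In particular, fewer than $M$ players are stuck. Fewer than $2^\mu$ stuck players are beaten by no captain, and this second bound does not depend on $t$.

**Lemma 7.** Every long stuck player $b$ has $\operatorname{cap}(b)\ge\mu$.

*Proof.* Suppose that $\operatorname{cap}(b)<\mu$, and put $d=\lfloor n/2\rfloor$. The level of a long player is the length of a shortest path from it to $b$ through long players, truncated at $d+2$. All other players have level $d+2$. No arc between long players is a leak. Since $b$ is stuck, no exit has level at most $d$.

Let $s_j$ be the sibling of height $j$ along the path from $b$ to the root. Off this path, let nodes of height at most $t$ be exact and all others noisy. Then $W_{s_j}$ is either long or the exact winner of a cell of height $\min(j,t)$.

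We first arrange that, at some height $\tau\le t$, the survivor on the path is long and has level at most $\tau-2\mu$. In exact play, the survivors up to height $t$ are long, and the level does not change when the opponent comes from a cell. There are two cases.

- At least $2\mu$ of $s_0,\dots,s_{t-1}$ are cells. Then exact play up to $\tau=t$ suffices.
- Otherwise, since $t\ge10\mu^2$, some $4\mu$ consecutive ones have long winners. Play exactly up to this stretch, make its nodes biased, and let $\tau$ be the height at its end. By Lemma 3, the level there is at most $\tau-4\mu+\mu/4+k^{34}\le\tau-2\mu$, except with probability $\beta$.

Next let the path be exact up to height $t+H_0$. By induction, the survivor at each height $j$ in this range is long and has level at most $j-2\mu$. For if the winner of a cell beat it, we would have
$$\operatorname{cap}(b)\ge\min(j,t)-(j-2\mu)-1\ge\mu.$$
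By the same inequality, the survivor at height $t+H_0$ is beaten by no winner of a cell of height $t$. So no later opponent has a leak to it.

Make the rest of the path biased. A leak between two later opponents goes from a member of $C\setminus G$ to a long player. By (F1), each pair produces one with probability at most $2^{3k}e^{-H_0/k}\le\beta$.

By Lemma 3, the winner of $\sigma$ has level at most $t+H_0+n/16+k^{34}\le d$, except with probability $(n^2+2)\beta<2^{-k}$. So some member of $A$ has level at most $d$. It is an exit, which is a contradiction. ∎

**Lemma 8.** There is a family of disjoint bundles containing all of $S$, with the following properties.

(a) It has at most $2^{k^{92}}$ keys and total volume at most $N2^{-\kappa/2}$.

(b) At most one of its bundles has its head in $S$, and such a head lies in $A$.

(c) All assigned players lie in $S$ and are assigned to keys in $S$.

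(d) For every set $\Gamma$ of at most $\sqrt Q$ players, the rooms of all keys outside $S$ can be filled with distinct players that are not keys and lie outside $S\cup\Gamma$.

*Proof.* *Step 1: choosing $\mathcal F$.* Start with $\mathcal F=\emptyset$. While some stuck player $b$ has $F(b)\notin\mathcal F$, add $F(b)$ to $\mathcal F$. By Lemma 7, $F(b)$ is defined. Fix the final family.

For a short $b$ with $F(b)\in\mathcal F$, the following statements are equivalent:

- $F(b)$ is frozen;
- no member of $\mathcal F$ contains the parent of $F(b)$;
- $b\in L$.

For a long $b$ with $F(b)\in\mathcal F$, the cell $F(b)$ is frozen and $b\in L$. Hence the frozen nodes are exactly the nodes $F(b)$ with $b$ stuck, and there are fewer than $M$ of them. Also, the $p$-sequence of a stuck player stays in $L$ until it arrives at the captain of $F(b)$.

*Step 2: a forest.* Call $b\in L$ *near* if $\operatorname{dist}(b)\le n/2$. Arrange the near players in a forest of shortest paths rooted at the exits.

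Call a stuck player *linked* if its $p$-sequence meets a near player. Add each such sequence, up to its first near player, to the forest, using $p$ as the parent map. The depth is now at most $n/2+t$. The sequences of unlinked stuck players avoid this forest.

*Step 3: the frozen nodes.* Let $F$ be frozen, with height $f$ and captain $w$. Its exact play is a plan with head $w$ and no open slots. Consider the $p$-sequences of the unlinked stuck players $b$ with $F(b)=F$, if there are any. Sequences belonging to different frozen nodes are disjoint.

If $F$ is not a cell, these players are short. Their sequences lie in the sibling of $F$ and pass through its exact winner. Make the members of the sequences keys, in the slots that they occupy in exact play, and leave their other slots open. This plan has height $f$, and we put it into slot $f$ of $w$.

If $F$ is a cell, these players are long. Their sequences, with $w$ removed, form a forest whose roots are beaten by $w$. By Lemma 7, each stuck player has depth at most $f-\mu$ in it. By Lemma 6(b), fewer than $2^\mu$ of them are beaten by no captain. If there are any, Lemma 2 puts them into a bundle of height $f$, which goes into slot $f$ of $w$.

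Each frozen node has now produced a bundle of volume at most $2^{t+1}$.

*Step 4: the near players.* Let $B$ consist of the unexposed near players and the linked stuck players. Let $U_j$ be the set of unexposed near players with $\operatorname{dist}=j$. If $|U_j|<M$, then $2^j|U_j|\le M\sqrt N$. Otherwise Lemma 6(a) gives
$$2^j|U_j|\le2^{k^{35}}N^{1/4}|U_j|^{3/4}\le6\cdot2^{k^{35}}N2^{-3\kappa/4}.$$
The linked players contribute at most $M2^t\sqrt N$ to $\sum_{b\in B}2^{\operatorname{depth}(b)}$. So this sum is at most $2^h$, where $h=n-\lceil2\kappa/3\rceil$.

If $B\ne\emptyset$, Lemma 2 gives a bundle of height $h$ that contains $B$ and has an exit as its head. If that head is in $A$, we keep the bundle as it is.

Otherwise some $w\in G$ beats the head, and we put the bundle into slot $h$ of $w$. If $w$ is a captain, it keeps its lower slots from Step 3. Into each remaining slot below $h$ we put a one-key plan headed by a new victim of $w$ in $L$. These victims are exits, so they were not used in Step 3. There are $2^{3k}\ge6n^2+n$ of them, so we can avoid all keys. If a chosen victim was assigned to a key, we withdraw that assignment.

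*Step 5: victims of the heads.* Each head $w\notin S$ in turn takes all the members of $L$ that it beats and that are not yet in a bundle. While such players remain, give $w$ a new top slot $j$. Put $2^j$ of them into it, or all of them if fewer remain, using Lemma 1(c) and (b).

This adds at most $4n^2$ keys for each $w$. The new volume of $w$'s bundle is at most twice the sum of its old volume and the number of players taken.

Every unexposed member of $L$ is now in a bundle. Every remaining member of $L$ is beaten by at least $Q$ members of $C$ that are in no bundle.

*Step 6: the exposed players.* We proceed in rounds. Let $U$ be the set of remaining members of $L$, and let $u=|U|\ge1$. Choose the largest $j$ with $2^j\le\max(1,u/8)$. Let $U^+$ consist of the members of $U$ that beat at least $2^{j+1}-2$ members of $U$. By (F2), $|U^+|\ge u/2$.

Each round will use one new member of $C$ and remove at least $2^j>u/16$ players from $U$. So there are at most $16n$ rounds, and every member of $U$ is always beaten by at least $Q/2$ unused members of $C$. There are two cases.

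- Some unused $w\in C$ beats at least $n$ members of $U^+$. Fill slots $0,\dots,j$ of $w$ with complete one-key bundles inside $U$, headed by $j+1$ of these members. This is possible greedily, by the definition of $U^+$.
- Otherwise, at least $uQ/(4n)$ unused members of $C$ beat a member of $U^+$. By (F2), one of them, $w$, beats at least $uQ/(10n)$ of the others. Put into slot $j$ of $w$ a complete one-key bundle inside $U$, headed by a victim of $w$ in $U^+$. Leave the lower slots of $w$ open.

Step 6 adds volume at most $2|S|$ and at most $16n(n+1)$ keys.

Properties (b) and (c) hold by construction. Summing over Steps 3–6 gives (a).

The only keys outside $S$ with open slots are the heads $w$ from the second case of Step 6. To prove (d), fill their rooms in reverse order of the rounds. The room of such a $w$ and the rooms from later rounds total at most $u$. The $uQ/(10n)$ victims found for $w$ lie outside $S$ and outside the frozen nodes. At most $16n+1$ of them are keys, and at most $\sqrt Q$ lie in $\Gamma$. So enough of them remain. ∎

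### 4.5 Completing the Draw

Let $K$ be the set of keys in Lemma 8, and put $R=2^{k^{37}}$.

**Lemma 9.** There is a plan of height $n$ with its head in $A$ and at most $R$ keys, none of them in $K$, with the following properties. Some keys, called *tips*, lie in $Z$ and have all their slots open. The other keys have no open slot. Some tip has height at least $n-\kappa/3$.

*Proof.* Let $D_0=Z\setminus K$. Obtain $D_{i+1}$ from $D_i$ by adding all players outside $K$ that beat at least $R$ members of $D_i$. The level of $x$ is the least $i$ with $x\in D_i$, or $\infty$ if there is none. Every player outside $K$ is the tail of fewer than $R$ leaks.

Let the base be noisy everywhere, and take $H=k^{94}$ and $\theta=k^{-H}$. The sources are the nodes of height $H$ with at least $R/\beta$ members of $D_0$, and $\nu$ is uniform on these members. We have $|D_0|\ge m/4$, and the other nodes of height $H$ hold at most $N2^{-H}R/\beta\le m/8$ members of $D_0$. So $v\ge m/8$, and (C3) holds.

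By (F1), the probability in (C1) is at most $(|K|+R)e^{-H/k}\le\beta$. The leak probability in (C2) is at most $|K|e^{-H/k}+\beta\le2\beta$. By Lemma 4 and robustness, some $o\in A$ has level at most $(\kappa+3)/4+k^{35}\le\kappa/3$.

Give $o$ height $n$. Whenever a key has positive level, fill all its slots with new victims of smaller level. The keys of level 0 are the tips. The process uses at most $n^{\kappa/3+1}\le R$ players, so new victims are always available. Following top slots from $o$ leads to a tip of height at least $n-\kappa/3$. ∎

*Proof of Theorem 3.* We first choose a *frame* and a main tip $z^*$.

- If a bundle from Lemma 8 has its head in $Z'$, then this head lies in $A$. We call it $z^*$, and the frame is the single tip $z^*$ with height $n$.
- Otherwise the frame is the plan from Lemma 9, and $z^*$ is its highest tip.

In both cases Lemma 5 shows that every tip reaches all players outside $S$, and that $z^*$ reaches the head of every bundle other than its own.

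*Reserves.* Let $s=2nN/g$. Call a tip *large* if its volume exceeds $4ns^2$, and *small* otherwise. For each large tip $z$ we choose $4ns$ *reserve sets*. Each consists of at most $s$ big victims of $z$, and every player that $z$ reaches is beaten by some member of it. All reserve sets are disjoint from one another, from $K$ and from the frame.

Such sets can be chosen greedily. Fewer than $g/2$ players are ever excluded. So some available victim beats a fraction $g/(2N)$ of the reached players that are not yet beaten, and $s$ choices leave at most $Ne^{-n}<1$ of them.

Let $\Gamma$ be the union of the frame and the reserve sets. Then $|\Gamma|\le R(1+4ns^2)\le\sqrt Q$. Withdraw all members of $\Gamma$ from their assignments in the bundles. By Lemma 8(c), this frees room only at keys in $S$.

*Attaching the bundles.* Apply Lemma 1(a) to the bundles not headed by $z^*$, which leaves at most $n+1$ of them. For each, take a fresh reserve set of $z^*$ and a member $y$ of it that beats the head. Put the bundle into the matching slot of $y$, and leave the lower slots of $y$ open.

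Now fill the rooms of these bundles, of the bundle of $z^*$ if there is one, and of the small tips. First use Lemma 8(d) for the keys in $K\setminus S$. All remaining rooms belong to big players. Fewer than $N/8$ players are placed altogether, so these rooms can be filled greedily.

*The remaining players.* Every player not yet placed lies outside $S$. Distribute these players among the large tips so that each large tip has exactly its volume. Here a tip counts itself and its reserve sets, and $z^*$ also counts the bundles. This is possible because the frame has volume $N$ and
$$2N2^{-\kappa/2}+4ns^2+1\le N2^{-\kappa/3}.$$

Let $U$ be the share of a large tip $z$. A fresh reserve set of $z$ contains a player $y$ who beats at least $|U|/s$ members of $U$. So $y$ heads a complete one-key bundle that contains at least $|U|/(2s)$ of them. After $2ns$ such rounds, $U$ is empty. Each unused reserve player becomes a bundle of height 0.

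Let $h$ be the height of $z$. We now have complete bundles of total volume $2^h-1$ whose heads are beaten by $z$. By Lemma 1(a) they merge into bundles of heights exactly $0,\dots,h-1$, which fill the slots of $z$.

If $z=z^*$ already heads a bundle of height $h_0$, the total volume is $N-2^{h_0}$ instead. The merged bundles then have heights $h_0,\dots,n-1$, and they fill the remaining slots.

The result is a complete bundle of height $n$ with its head in $A$. Its keys lie in $K\cup\Gamma$, so there are at most $2^{k^{100}}$ of them. ∎

### 4.6 Consequences

*Proof of Theorem 2.* Replace $k$ by $\max(k_0,\lceil k\rceil)$. Let $Y_0,\dots,Y_{n-1}$ be the siblings along the path of $i^*$ in $\sigma$, and let $A_j$ be the set of victims of $i^*$ in $Y_j$.

Take any $\varepsilon$-perturbations inside the $Y_j$. Let $i^*$ win against its victims with probability $1-\varepsilon$, and lose against everyone else. Then
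$$\rho(1-\varepsilon)^n\le(1-\varepsilon)^n\prod_j\Pr[W_{Y_j}\in A_j].$$
So every factor in the product is at least $\rho\ge2^{-k}$. Since $1/k\le\varepsilon$, the set $A_j$ is $k$-robust for the draw of $Y_j$.

Apply Theorem 3 to each $Y_j$, and put the resulting bundle into slot $j$ of $i^*$. This gives a complete bundle of height $n$ with head $i^*$ and at most $c^*=1+n2^{k^{100}}$ keys.

The algorithm lists, for $c=1,2,\dots$, all plans of height $n$ with head $i^*$ and $c$ keys. A plan is specified by its keys and by the parent and slot of each, so there are $N^{O(c)}$ of them. Whether a plan can be completed is a bipartite matching problem between the other players and the rooms. The first completion found yields a winning draw. The total time is $N^{O(c^*)}=2^{2^{O(k^{100})}}$. ∎

**Corollary 1.** If $\varepsilon\ge n^{-1/101}$ and $\rho\ge2^{-n^{1/101}}$, then Gap-TFP$(\varepsilon,\rho)$ can be solved in time $2^{N^{o(1)}}$. Unless ETH fails, it is not NP-hard under polynomial-time many-one reductions.

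*Proof.* Here we may take $k=O(n^{1/101})$, so $k^{100}=o(n)$. Run the algorithm up to $c=c^*$, and answer yes if and only if it finds a draw. A polynomial-time reduction from 3-SAT to this problem would then solve 3-SAT in subexponential time. ∎

## 5 Conclusion

For deterministic predictions, a draw whose guarantee is within a constant factor of the best conceivable one, at a constant error rate, makes it possible to find a winning draw in time $2^{N^{o(1)}}$. Three questions remain open.

(a) Is polynomial time possible for constant $\varepsilon$ and $\rho$?

(b) Where between $\varepsilon=N^{-\gamma}$ and $\varepsilon=(\log N)^{-1/101}$ does NP-hardness end?

(c) For small constant $\varepsilon$, does subexponential time persist if the guarantee is only assumed to be at least $1/N$?

## References

[1] H. Aziz, S. Gaspers, S. Mackenzie, N. Mattei, P. Stursberg, T. Walsh. Fixing a balanced knockout tournament. AAAI 2014.

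[2] Y. Bilu, N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing* 21, 2012.

[3] V. Blažej, S. Gupta, M. S. Ramanujan, P. Strulo. On controlling knockout tournaments without perfect information. arXiv:2408.15068.

[4] K. Chatterjee, R. Ibsen-Jensen, J. Tkadlec. Robust draws in balanced knockout tournaments. IJCAI 2016. arXiv:1604.05090.

[5] K. Efremenko, H. Molter, M. Zehavi. Tournament robustness via redundancy. EC 2025. arXiv:2506.03701.

[6] S. Gupta, S. Roy, S. Saurabh, M. Zehavi. Winning a tournament by any means necessary. IJCAI 2018.

[7] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[8] M. P. Kim, W. Suksompong, V. Vassilevska Williams. Who can win a single-elimination tournament? arXiv:1511.08416.

[9] M. P. Kim, V. Vassilevska Williams. Fixing tournaments for kings, chokers, and more. IJCAI 2015.

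[10] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46, 1999.

[11] Y. Liu, J. Peng, Z. Wang, M. Xiao. The role of degrees and acyclic neighborhoods in the complexity of tournament fixing. arXiv:2602.13422.

[12] M. S. Ramanujan, S. Szeider. Rigging nearly acyclic tournaments is fixed-parameter tractable. AAAI 2017.

[13] V. Vassilevska Williams. Fixing a tournament. AAAI 2010.

[14] T. Vu, A. Altman, Y. Shoham. On the complexity of schedule control problems for knockout tournaments. AAMAS 2009.

[15] M. Zehavi. Tournament fixing parameterized by feedback vertex set number is FPT. AAAI 2023.
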